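# Which Advantage Functions Let RL Forget Its Initial Policy? An Exact Criterion for Shared Tabular Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) on language models tends to stay near the solutions that the initial policy already favors. Risk-sensitive GRPO (RS-GRPO) was proposed as a remedy, but with partial credit its sampled update generally has no objective. We determine exactly which advantage functions remove the dependence on the initial policy. Our setting is a tabular softmax policy over finitely many strategies shared across prompts, trained on-policy with groups of $N$ rollouts and Robbins–Monro step sizes. For a bounded advantage function, the last iterate almost surely reaches the same per-prompt reward distributions from every initialization, on every task, **if and only if** any two distinct reward distributions have a positive combined advantage against each other.

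A shift-invariant rule can meet this criterion only by being risk-seeking. RS-GRPO meets it exactly when $\beta>0$ and $N\ge3$, whereas GRPO with standard-deviation normalization has permanent traps for every $N\ge4$. Among rules that apply a smooth increasing utility to the reward minus a baseline, with the baseline chosen so that advantages sum to zero, only exponential utility meets it for infinitely many $N$. For binary rewards, the criterion extends to tabular autoregressive policies of any depth. Our convergence results are asymptotic.

## 1 Introduction

RL with verifiable rewards raises the pass@1 accuracy of language models, but it can leave pass@k below that of the base model (Yue et al., 2025). Jiang et al. (2025) call this the exploration dilemma and trace it to the starting point: a pretrained policy is sharply peaked, and training settles near the peak. Their algorithm, RS-GRPO, uses an advantage derived from exponential utility with risk parameter $\beta$. They prove that one exact gradient step in a bandit raises the probability of the best action when $\beta$ is large.

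This leaves open the question behind their proposal: **for which advantage functions is the outcome of training independent of where it starts?** There are two difficulties. First, the algorithm uses finitely many rollouts. Once rewards take three or more values, its expected update is generally not a gradient (Hernandez et al., 2026). Second, prompts compete for shared parameters, so the limit may be a mixture of strategies.

We answer the question for tabular softmax policies shared across prompts, with on-policy sampled updates and decreasing step sizes. Place one rollout with reward distribution $\nu$ in a group drawn from $\mu$, and record its expected advantage. Then exchange the roles and add the two numbers. The sign of this sum decides whether training forgets its initial policy. **In this setting, our contributions are the following:**

- We prove that positivity of the sum is necessary and sufficient, for every bounded advantage function and every group size. One negative pair yields tasks on which every strategy is a trap. (Section 4.1.)
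- For binary rewards, we prove the same criterion for token-level softmax policies on any finite tree. (Section 4.2.)
- We show that risk-seeking is necessary for shift-invariant rules, and that RS-GRPO satisfies the criterion exactly when $\beta>0$ and $N\ge3$. Within the family of smooth centered utility rules, every other nonlinear utility has traps at all large group sizes. (Section 5.)

## 2 Related Work

**Advantage design.** Tang et al. (2025) and Walder and Karkhanis (2025) give estimators for the best-of-$k$ reward. With binary rewards, group rules ascend a transformed success probability (Davis and Recht, 2025). Hernandez et al. (2026) identify this objective for the softmax advantage used by RS-GRPO, and show that it does not extend to general rewards at finite $N$. Our criterion needs no objective. We take the model of shared strategies from Liu (2026), who studies pass@k under an idealized mirror-descent update. Table 1 classifies the main rules.

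*Table 1: The criterion applied to common rules. $\Gamma$ is defined in Eq. (3).*

| Rule | Sign of $\Gamma$ | Forgets the initial policy |
|---|---|---|
| Mean baseline ($\beta=0$), or RS-GRPO with $N=2$ | zero | no (neutral) |
| GRPO with standard deviation, $N\ge4$ | negative for some binary pairs | no (traps) |
| RS-GRPO, $\beta<0$, $N\ge3$ | negative | no (traps) |
| Other nonlinear smooth centered utilities, large $N$ | negative for some pairs | no (traps) |
| Best-of-$k$, $k\ge2$ | positive | yes |
| RS-GRPO, $\beta>0$, $N\ge3$ | positive | yes |

**Softmax policy gradient.** Global convergence for a fixed reward is known with exact gradients (Agarwal et al., 2021; Mei et al., 2020) and with sampled ones (Mei et al., 2023; Robertson et al., 2025). Lattimore (2026) gives a Lyapunov analysis for bandits. From this literature we borrow the conservation of the logit sum, and the plan of proving infinite exploration before inducting backward over states. In our problem the effective reward changes with the policy.

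**Games within a group.** Gao et al. (2026) relate stationary points of group updates to symmetric equilibria. The closest work is Cai and Zheng (2026). The equilibria of RS-GRPO are those of their multi-player alignment game with mixtures of Plackett–Luce preferences. They prove that these equilibria have optimal win rates, and they obtain last-iterate convergent dynamics from a two-player convex–concave reformulation. The inequality behind our Theorem 4(a) is closely related to that convexity. We analyze the sampled softmax update itself, for arbitrary rules, and prove a converse.

Our condition is a form of strict monotonicity, or stability, of a population game (Hofbauer and Sandholm, 2009). Such conditions give convergence of replicator dynamics and mirror descent (Mertikopoulos and Zhou, 2019). Softmax policy gradient follows different dynamics, and those results do not cover it.

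## 3 Background

**Tasks.** Fix a Borel set $\mathcal R\subseteq[0,1]$ of at least two possible rewards. A *law* is a probability distribution on $\mathcal R$. A *task* consists of a distribution $\mathcal D$ with full support on a finite set of prompts, strategies $a\in\{1,\dots,K\}$, and a law $\rho_{x,a}$ for the reward of strategy $a$ on prompt $x$. The policy $\pi=\operatorname{softmax}(\theta)$ is shared across prompts. Its reward law on $x$ is $\rho_x^\pi=\sum_a\pi_a\rho_{x,a}$. The bandit of Jiang et al. is the case of one prompt and deterministic rewards.

**Updates.** Fix $N\ge2$. A *rule* is a Borel function $\hat A:\mathcal R^N\to[-B,B]$ that is symmetric in its last $N-1$ arguments. At step $t$ we draw $x\sim\mathcal D$, then independent strategies $a_1,\dots,a_N\sim\pi_t$ and independent rewards $r_i\sim\rho_{x,a_i}$. With $\hat A_i=\hat A(r_i;r_{-i})$, the update is

$$\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\frac1N\sum_{i=1}^N\hat A_i\,\nabla_\theta\log\pi_t(a_i).\tag{1}$$

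Throughout, the step sizes are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. RS-GRPO is the rule

$$\hat A_i=\frac1\beta\left(\frac{e^{\beta r_i}}{\frac1N\sum_je^{\beta r_j}}-1\right).\tag{2}$$

At $\beta=0$ it is defined as the mean baseline $r_i-\bar r$.

## 4 An Exact Criterion

**Desideratum.** A rule *forgets the initial policy* if, for every task, there are laws $\rho_x^*$ such that for every $\theta_0\in\mathbb R^K$, almost surely $\rho_x^{\pi_t}\to\rho_x^*$ in total variation for all $x$. In particular, the limiting pass@k is then independent of the initialization for every $k$.

**Invasion gain.** Let $R\sim\nu$ and $R_1,\dots,R_N\sim\mu$ be independent. Define

$$\begin{aligned}\alpha(\nu\mid\mu)&=\mathbb E\hat A(R;R_2,\dots,R_N)-\mathbb E\hat A(R_1;R_2,\dots,R_N),\\ \Gamma(\mu,\nu)&=\alpha(\nu\mid\mu)+\alpha(\mu\mid\nu).\end{aligned}\tag{3}$$

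Thus $\alpha(\nu\mid\mu)$ is the gain of a lone $\nu$-rollout in a $\mu$-group. The mean advantage of a strategy is $A_a(\pi)=\mathbb E_x\,\alpha(\rho_{x,a}\mid\rho_x^\pi)$. A policy $q$ is an *equilibrium* if $A_a(q)\le0$ for all $a$.

### 4.1 Policies over Strategies

For laws $\mu,\nu$, let $\mathcal T_K(\mu,\nu)$ be the *specialist task*. It has $K$ equally likely prompts and $K$ strategies, with $\rho_{x,a}=\mu$ if $x=a$ and $\rho_{x,a}=\nu$ otherwise. Proofs for this section and the next are in Appendix C.

**Theorem 1.** *A rule forgets the initial policy if and only if $\Gamma(\mu,\nu)>0$ for all laws $\mu\ne\nu$. More precisely:*

1. *If $\Gamma(\mu,\nu)>0$ for all $\mu\neq\nu$, then on every task all equilibria have the same reward laws. From every initialization, $\pi_t$ almost surely approaches the set of equilibria.*
2. *If $\Gamma(\mu,\nu)<0$ for some pair, then every strategy of $\mathcal T_K(\mu,\nu)$ is a trap, for every $K\ge2$. That is, for each $a$ and $\delta>0$, we have $\Pr(\pi_t(a)\to1)\ge1-\delta$ whenever $\pi_0(a)$ is close enough to $1$.*
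3. *In the remaining case, the expected update vanishes identically on some $\mathcal T_2(\mu,\nu)$ with $\mu\ne\nu$, and the limit depends on $\theta_0$.*

The proof of part 1 uses the potential $\sum_aq_ae^{-\theta_a}$, where $q$ is an equilibrium. This potential decreases in a clock that slows down as the logits grow, so it gives convergence only along a subsequence. To reach the last iterate, we show that no orbit of the mean dynamics emanates from the equilibrium set, including orbits on the boundary of the simplex.

### 4.2 Autoregressive Policies

Let $\mathcal R=\{0,1\}$ and define the polynomial

$$\omega(p)=\mathbb E\big[\hat A(1;R_2,\dots,R_N)-\hat A(0;R_2,\dots,R_N)\big],\qquad R_j\sim\mathrm{Ber}(p).$$

Then $\alpha(\mathrm{Ber}(p')\mid\mathrm{Ber}(p))=(p'-p)\,\omega(p)$, so

$$\Gamma(\mathrm{Ber}(p),\mathrm{Ber}(p'))=(p'-p)\big(\omega(p)-\omega(p')\big).\tag{4}$$

The criterion therefore says that $\omega$ is strictly decreasing: harder prompts must always receive more weight.

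In an *autoregressive task*, the strategies are the leaves of a finite tree of token sequences. Each prefix has its own next-token logits, shared across prompts. Update (1) uses the score of the whole sampled response. Let $p_x(\pi)$ be the success probability on $x$, and set

$$J(\pi)=\mathbb E_x\int_0^{p_x(\pi)}\omega(p)\,dp .$$

**Theorem 2.** *With binary rewards, a rule forgets the initial policy on all autoregressive tasks if and only if $\omega$ is strictly decreasing on $[0,1]$. In that case, $(p_x(\pi_t))_x$ converges almost surely to the vector of success probabilities shared by all global maximizers of $J$.*

## 5 Why Exponential Utility

### 5.1 Risk-Seeking Is Necessary

Let $\mathcal R=[0,1]$. A rule is *shift-invariant* if adding the same constant to all rewards, within $[0,1]$, leaves it unchanged.

**Proposition 3.** *Suppose a shift-invariant rule forgets the initial policy. Let $\mu$ be supported in $[d,1-d]$ with $d>0$, and let $\tilde\mu$ be obtained by adding an independent fair gamble $\pm d$. Then $\alpha(\tilde\mu\mid\mu)>0$.*

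Such a rule strictly prefers a noisier rollout with the same mean.

### 5.2 Exponential Utility Is Sufficient, and Unique in Its Family

Let $f\in C^1([-1,1])$ satisfy $f'>0$ and $f(0)=0$. Its *centered utility rule* is

$$\hat A_i=f(r_i-b),\qquad\text{where } b\in[0,1]\text{ solves }\sum_{j=1}^Nf(r_j-b)=0 .$$

The baseline $b$ is the empirical certainty equivalent of the kind used in shortfall risk (Föllmer and Schied, 2002). Linear $f$ gives the mean baseline, and $f(z)=(e^{\beta z}-1)/\beta$ gives Eq. (2).

**Theorem 4.**

*(a) For any $\mathcal R$, RS-GRPO forgets the initial policy if and only if $\beta>0$ and $N\ge3$.*

*(b) Let $\mathcal R=[0,1]$. The centered utility rule of $f$ forgets the initial policy for infinitely many $N$ if and only if $f(z)=c(e^{\beta z}-1)/\beta$ with $c,\beta>0$. For every other nonlinear $f$, there are finitely supported laws $\mu,\nu$ with $\Gamma(\mu,\nu)<0$ for all sufficiently large $N$.*

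Part (a) places no lower bound on $\beta>0$ and allows continuous rewards. It also shows that a schedule for $\beta$ which is eventually constant and positive cannot change the limit. Part (b) shows that convexity of the utility is not enough: every nonlinear convex $f$ in this family other than the exponential creates traps in large groups.

### 5.3 Consequences for Pass@k

The next result separates RS-GRPO from the original GRPO of Shao et al. (2024), which divides $r_i-\bar r$ by the group's standard deviation.

**Corollary 5.** *Let $N\ge4$, $\beta>0$, $K\ge2$ and $p\in(0,1)$. On the binary task $\mathcal T_K(\mathrm{Ber}(1),\mathrm{Ber}(p))$, all policies have the same pass@1.*

- *Under GRPO with standard-deviation normalization, every strategy is a trap, and each trap has pass@k at most $1/K+kp$.*
- *RS-GRPO converges almost surely to the uniform policy from every initialization. This policy has pass@k at least $1-(1-1/K)^k$.*

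On general tasks, the limit of RS-GRPO has the following guarantees. The first is a consequence of the equilibrium win rate of Cai and Zheng (2026), and Theorem 1 shows that training attains it.

**Corollary 6.** *Let $\beta>0$, $N\ge3$ and $\Delta>0$, and let $\pi^*$ be an equilibrium of RS-GRPO.*

*(a) Draw a prompt, one reward from any policy $q$, and $N-1$ rewards from $\pi^*$. The first reward exceeds all the others by at least $\Delta$ with probability at most $1/N+e^{-\beta\Delta}$.*

*(b) Suppose that on a set of prompts of mass $\lambda$, every possible reward of strategy $a$ exceeds every possible reward of the other strategies by at least $\Delta$. Then $\pi_a^*\ge\lambda-\frac1{N-1}-e^{-\beta\Delta}$.*

## 6 Conclusion

For shared tabular softmax policies, one inequality on the advantage function decides whether training eventually forgets its initial policy. The inequality applies whether or not the update has an objective. It forces shift-invariant rules to be risk-seeking, and among smooth centered utility rules at large group sizes it selects the exponential utility of RS-GRPO. Appendix A lists what remains open.

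## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Cai, Zheng (2026). Asymptotic universal alignment. arXiv:2601.08777.
- Davis, Recht (2025). What is the objective of reasoning with reinforcement learning? arXiv preprint.
- Föllmer, Schied (2002). Convex measures of risk and trading constraints. *Finance and Stochastics*.
- Gao, Shi, Hu, Harrison (2026). When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404.
- Hernandez, Koo, Xiao, Wei, Ordonez (2026). SoftmaxGRPO. arXiv:2608.09271.
- Hofbauer, Sandholm (2009). Stable games and their dynamics. *Journal of Economic Theory*.
- Jiang, Huang, Yuan, Mao, Yue, Zhao, Yan (2025). Risk-sensitive RL for alleviating exploration dilemmas in large language models. arXiv:2509.24261.
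- Lattimore (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- Li, Wei, Chi, Chen (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- Liu (2026). There is no free lunch in RLVR. arXiv:2610.39295.
- Mei, Xiao, Szepesvári, Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Mei et al. (2023). Stochastic gradient succeeds for bandits. *ICML*.
- Mertikopoulos, Zhou (2019). Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*.
- Robbins, Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.
- Robertson et al. (2025). REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
- Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
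- Tang et al. (2025). Optimizing language models for inference time objectives using reinforcement learning. *ICML*.
- Walder, Karkhanis (2025). Pass@K policy optimization. arXiv preprint.
- Yue et al. (2025). Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? arXiv:2504.13837.

## A Limitations

We prove no convergence rate, and softmax policy gradient can have very long transients (Li et al., 2021). We do not treat neural parameterizations, clipping, KL penalties or constant step sizes. Theorem 2 requires binary rewards, and we leave the token-level case with partial credit open. Theorem 4(b) concerns one family of rules and does not classify it at a fixed small $N$. Finally, forgetting the initial policy is different from maximizing pass@1: an equilibrium may keep strategies with lower mean reward.

## B Details About Other Rules

**Mean baseline.** Here $\alpha(\nu\mid\mu)$ equals $1-1/N$ times the difference of the means, so $\Gamma\equiv0$. This rule fails the criterion only through ties. If one strategy has the strictly highest mean reward, Steps 2–4 of Appendix C.2 apply with $\mathcal E$ equal to that vertex, and the policy collapses onto it.

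**GRPO with standard deviation.** Let $\hat A_i=(r_i-\bar r)/\hat\sigma$, where $\hat\sigma^2=\frac1N\sum_j(r_j-\bar r)^2$ and $0/0=0$. Suppose rewards are binary and $c$ of the other $N-1$ rollouts succeed. Then

$$\hat A(1;\cdot)-\hat A(0;\cdot)=\sqrt{\frac{N-1-c}{c+1}}+\sqrt{\frac c{N-c}}.$$

This equals $\sqrt{N-1}$ for $c\in\{0,N-1\}$. For $1\le c\le N-2$, Cauchy–Schwarz bounds its square by

$$(N-1)\frac{N+1}{(c+1)(N-c)}\le\frac{N+1}2,$$

which is less than $N-1$ when $N\ge4$. Hence $\omega(p)<\omega(1)$ for $0<p<1$. By Eq. (4), $\Gamma(\mathrm{Ber}(1),\mathrm{Ber}(p))<0$.

**Best-of-$k$.** For $2\le k\le N$, let $\hat A_i$ be the average of $\max_{j\in I}r_j-\max_{j\in I\setminus\{i\}}r_j$ over the $k$-subsets $I$ containing $i$. If $U,V$ are the distribution functions of $\mu,\nu$, then $\alpha(\nu\mid\mu)=\int_0^1(U-V)U^{k-1}dr$. Thus

$$\Gamma(\mu,\nu)=\int_0^1(U-V)(U^{k-1}-V^{k-1})\,dr>0\qquad(\mu\ne\nu).$$

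## C Missing Proofs

Write $\mathbb E_t$ for expectation given the history before step $t$. We use two standard facts.

- **Robbins–Siegmund (1971).** Suppose nonnegative adapted sequences satisfy $\mathbb E_tY_{t+1}\le Y_t+b_t-c_t$. Then, almost surely on $\{\sum b_t<\infty\}$, $Y_t$ converges to a finite limit and $\sum c_t<\infty$.
- For uniformly bounded martingale differences $M_t$, the series $\sum\eta_tM_t$ converges almost surely, because it is bounded in $L^2$.

We normalize the logits of each softmax to sum to zero. Update (1) preserves this normalization.

### C.1 A Lemma on One Softmax

**Lemma 7.** *Let $\theta_{t+1}=\theta_t+\eta_tg_t$ and $\pi_t=\operatorname{softmax}(\theta_t)$. Suppose $\sum_ag_{t,a}=0$, $|g_{t,a}|\le B$, and*

$$\mathbb E_tg_{t,a}=d_t\pi_{t,a}A_{t,a},\qquad\mathbb E_tg_{t,a}^2\le B^2d_t\pi_{t,a},$$

*for adapted $d_t\in[0,1]$ and $|A_{t,a}|\le4B$. Put $\gamma_t=\eta_td_t$, $Z_t=\sum_ae^{\theta_{t,a}}$ and $u_{t,a}=e^{-\theta_{t,a}}$. For a constant $C$,*

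$$\mathbb E_tu_{t+1,a}\le u_{t,a}-\frac{\gamma_t}{Z_t}A_{t,a}+C\eta_t^2.\tag{5}$$

*Almost surely on $\{\sum\gamma_t=\infty\}$, the following hold for every $a$:*

$$\text{(a) }\sum_t\frac{\gamma_t}{Z_t}=\infty,\qquad\text{(b) }\sum_t\gamma_t\pi_{t,a}=\infty,\qquad\text{(c) }\liminf_tA_{t,a}\le0.$$

*Proof.* Let $H=B\sup_t\eta_t$. For $|z|\le H$ we have $e^{-z}\le1-z+e^Hz^2/2$. Apply this with $z=\eta_tg_{t,a}$. Since $u_{t,a}\pi_{t,a}=1/Z_t$ and $Z_t\ge1$, we obtain (5).

(a) On $\{\sum\gamma_t/Z_t<\infty\}$, Robbins–Siegmund shows that each $u_{t,a}$ is bounded. The logits are then bounded below. They sum to zero, so they are bounded, and so is $Z_t$. This forces $\sum\gamma_t<\infty$.

(b) If $\sum\gamma_t\pi_{t,a}<\infty$, both the drift and the martingale part of $\theta_{t,a}$ converge. Then $\pi_{t,a}\ge c/Z_t$ for some $c>0$, contradicting (a).

(c) Split $A_{t,a}$ in (5) into its positive and negative parts. On $\{\liminf A_{t,a}>0\}$ the negative part eventually vanishes. Robbins–Siegmund then gives $\sum\gamma_t/Z_t<\infty$, contradicting (a). ∎

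### C.2 Proof of Theorem 1, Part 1

The map $A(\pi)$ is polynomial, with $|A_a|\le2B$. Since $\alpha$ is affine in its first argument, $\langle q,A(\pi)\rangle=\mathbb E_x\alpha(\rho_x^q\mid\rho_x^\pi)$ for every policy $q$. Hence

$$\langle\pi,A(\pi)\rangle=0,\qquad\langle q,A(\pi)\rangle+\langle\pi,A(q)\rangle=\mathbb E_x\Gamma(\rho_x^\pi,\rho_x^q).\tag{6}$$

Coordinate $a$ of the score of rollout $i$ is $\mathbf 1\{a_i=a\}-\pi_a$. Given $x$ and $a_i$, the other rewards are independent with law $\rho_x^\pi$. Therefore $\mathbb E_tg_{t,a}=\pi_{t,a}A_a(\pi_t)$. Jensen's inequality gives $\mathbb E_tg_{t,a}^2\le B^2\pi_{t,a}$. So Lemma 7 applies with $d_t=1$. These facts hold for every rule. For the rest of this subsection, assume that $\Gamma$ is positive on distinct laws.

**Step 1: the equilibria.** The map $q\mapsto(q+A^+(q))/(1+\|A^+(q)\|_1)$ has a fixed point by Brouwer's theorem. There, $A^+(q)=\|A^+(q)\|_1\,q$. If $A^+(q)\ne0$, then $A_a(q)>0$ throughout the support of $q$, contradicting (6). So the set $\mathcal E$ of equilibria is nonempty.

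For $\pi,q\in\mathcal E$, the left side of the second identity in (6) is nonpositive. Hence $\rho_x^\pi=\rho_x^q$ for all $x$. Call these common laws $\rho_x^*$. Since $A$ depends only on reward laws, $\mathcal E=\{\pi:\rho_x^\pi=\rho_x^*\text{ for all }x\}$. Define

$$G(\pi)=\mathbb E_x\alpha(\rho_x^*\mid\rho_x^\pi).$$

Then $G(\pi)=\langle q,A(\pi)\rangle$ for every $q\in\mathcal E$. By (6), $G(\pi)\ge\mathbb E_x\Gamma(\rho_x^\pi,\rho_x^*)$. Thus $G$ is continuous and nonnegative, and it vanishes exactly on $\mathcal E$.

**Step 2: a subsequence approaches $\mathcal E$.** Fix $q\in\mathcal E$ and let $\Psi_t=\sum_aq_au_{t,a}$. By (5),

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\frac{\eta_t}{Z_t}G(\pi_t)+C\eta_t^2.$$

So $\sum_t(\eta_t/Z_t)G(\pi_t)<\infty$ almost surely. Lemma 7(a) gives $\liminf_tG(\pi_t)=0$.

**Step 3: no orbit emanates from $\mathcal E$.** The mean dynamics on the closed simplex are

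$$\dot\xi_a=\Phi_a(\xi):=\xi_a\Big(\xi_aA_a(\xi)-\sum_b\xi_b^2A_b(\xi)\Big).\tag{7}$$

Solutions are unique, exist for all real times, and have constant support. Every point of $\mathcal E$ is a rest point, since $A_a(q)=0$ on the support of $q\in\mathcal E$.

A solution with support $S$ is the softmax of logits $(\theta_a)_{a\in S}$ that sum to zero and satisfy $\dot\theta_a=\xi_aA_a(\xi)$. Put $Z=\sum_{a\in S}e^{\theta_a}$. Then $\frac d{dt}e^{-\theta_a}=-A_a/Z$. For any $q\in\mathcal E$ supported in $S$,

$$\Psi_q:=\sum_{a\in S}q_ae^{-\theta_a}\qquad\text{satisfies}\qquad\dot\Psi_q=-G(\xi)/Z\le0.\tag{8}$$

*Claim A. If some $q\in\mathcal E$ is supported in $S$, the closure of the forward orbit meets $\mathcal E$.*

By (8), $\int_0^\infty G/Z\,dt<\infty$. If $\int_0^\infty dt/Z$ were finite, each $e^{-\theta_a}$ would be bounded. The zero-sum logits, and hence $Z$, would then be bounded, which is a contradiction. So $\liminf_{t\to\infty}G(\xi(t))=0$, and compactness proves the claim.

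*Claim B. If $\xi(t_n)\to q\in\mathcal E$ along some sequence $t_n\to-\infty$, then $\xi\equiv q$.*

The support of $q$ lies in $S$, and

$$\Psi_q(t_n)Z(t_n)=\sum_{a:\,q_a>0}\frac{q_a}{\xi_a(t_n)}\longrightarrow|\operatorname{supp}q|.$$

By (8), $\Psi_q(t_n)\ge\Psi_q(0)>0$ for large $n$, so $Z(t_n)$ is bounded. The logits $\theta(t_n)$ are therefore bounded above and, having zero sum, bounded. It follows that $q$ has support exactly $S$, and that $\theta(t_n)$ converges to the zero-sum logit vector $\theta^q$ of $q$.

By the AM–GM inequality, $\theta^q$ is the unique minimizer of $\Psi_q$ among zero-sum logits. But (8) gives $\Psi_q(t)\le\lim_n\Psi_q(t_n)$ for every $t$, and this limit is the minimum value. Hence $\theta(t)\equiv\theta^q$.

*Claim C. There is $\delta_0>0$ such that any solution with $G(\xi(t))\le\delta_0$ for all $t\le0$ lies in $\mathcal E$.*

Choose $\delta_0>0$ smaller than the minimum of $G$ on each of the finitely many closed faces that miss $\mathcal E$. The set $\Lambda$ of limit points of $\xi(t)$ as $t\to-\infty$ is nonempty, closed and invariant. Take $z\in\Lambda$. Since $G(z)\le\delta_0$, the face spanned by the support of $z$ meets $\mathcal E$. Claim A, applied to the orbit of $z$, shows that $\Lambda$ meets $\mathcal E$. Claim B then applies.

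**Step 4: the last iterate.** We use the ODE method (Benaïm, 1999). The softmax has bounded second derivatives, so

$$\pi_{t+1}=\pi_t+\eta_t\Phi(\pi_t)+\zeta_t,$$

where $\zeta_t$ is $\eta_t$ times a bounded martingale difference, plus $O(\eta_t^2)$. Fix a sample path on which $\sum\zeta_t$ converges and Step 2 holds.

Interpolate linearly, placing $\pi_t$ at time $\sum_{j<t}\eta_j$, to obtain a Lipschitz path $\bar\pi$. As $s\to\infty$,

$$\bar\pi(s+h)-\bar\pi(s)-\int_s^{s+h}\Phi(\bar\pi)\longrightarrow0$$

uniformly for bounded $h$. By Arzelà–Ascoli, every sequence of shifts $\bar\pi(s_n+\cdot)$ with $s_n\to\infty$ has a subsequence converging locally uniformly to a solution of (7).

Suppose $\limsup_tG(\pi_t)>\delta$ for some $\delta\in(0,\delta_0]$. By Step 2 there are times $s_n'<s_n$, tending to infinity, such that

$$G(\bar\pi(s_n'))\to0,\qquad G(\bar\pi(s_n))=\delta,\qquad G(\bar\pi)\le\delta\text{ on }[s_n',s_n].$$

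Pass to a subsequence with $\bar\pi(s_n+\cdot)\to\xi$ and $s_n-s_n'\to\ell\in[0,\infty]$. Then $G(\xi(0))=\delta$. If $\ell<\infty$, then $\xi(-\ell)\in\mathcal E$ is a rest point, so $\xi(0)\in\mathcal E$. If $\ell=\infty$, Claim C gives $\xi(0)\in\mathcal E$. Both conclusions contradict $G(\xi(0))=\delta$.

Thus $G(\pi_t)\to0$. By compactness, $\pi_t$ approaches $\mathcal E$, and $\rho_x^{\pi_t}\to\rho_x^*$ in total variation. ∎

### C.3 Proof of Theorem 1, Parts 2 and 3

Let $e_a$ be the policy that always plays $a$. On $\mathcal T_K(\mu,\nu)$, strategies $a\ne b$ differ only on prompts $a$ and $b$. Hence

$$A_b(e_a)=\Gamma(\mu,\nu)/K.\tag{9}$$

**Part 2.** Fix $a$. By continuity there are $L,c>0$ such that, in the region where $\theta_a-\theta_b\ge L$ for all $b\ne a$, we have $\pi_a\ge1/2$ and $A_b(\pi)\le-c$ for all $b\neq a$. There $A_a(\pi)\ge0$ by (6). So the drift of $\theta_a-\theta_b$ at step $t$ is at least $c\eta_t\pi_{t,b}$.

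The martingale part of $\theta_a-\theta_b$ has total variance at most $4B^2\sum\eta_t^2$. Let $\ell^2=4KB^2\sum\eta_t^2/\delta$. By Kolmogorov's maximal inequality and a union bound, with probability at least $1-\delta$ all $K-1$ martingales stay in $[-\ell,\ell]$ forever.

If $\pi_0(a)$ is close enough to $1$, all initial logit differences exceed $L+\ell$. On the event above, induction then keeps the iterates in the region. If the accumulated drift of $\theta_a-\theta_b$ were bounded, $\pi_{t,b}=\pi_{t,a}e^{-(\theta_{t,a}-\theta_{t,b})}$ would be bounded below. That would make the drift diverge. Hence every difference tends to infinity, and $\pi_t\to e_a$. Different vertices have different reward laws, so the rule does not forget.

**Part 3.** Now $\Gamma\ge0$ everywhere, and $\Gamma(\mu,\nu)=0$ for some $\mu\ne\nu$. On $\mathcal T_2(\mu,\nu)$, let $\varphi(p)=(A_1-A_2)(p,1-p)$. Identity (6) gives $(p'-p)(\varphi(p)-\varphi(p'))\ge0$, so $\varphi$ is nonincreasing. By (9), $\varphi(0)=\varphi(1)=0$. Thus $\varphi\equiv0$, and (6) gives $A\equiv0$.

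The difference $\theta_{t,1}-\theta_{t,2}$ is therefore an $L^2$-bounded martingale. Its limit has mean $\theta_{0,1}-\theta_{0,2}$, so it is not the same constant for every initialization. Since $\mu\neq\nu$, the reward laws determine the policy, and the rule does not forget. ∎

### C.4 Proof of Theorem 2

Necessity follows from Theorem 1 and Eq. (4), applied to trees of depth one. Assume that $\omega$ is strictly decreasing. Then $J$ is concave in the distribution $\pi$ over leaves, and strictly concave in the vector $p(\pi)=(p_x(\pi))_x$.

Let $m_{x,y}$ be the success probability of leaf $y$ on prompt $x$, and define

$$F_y(\pi)=\frac{\partial J}{\partial\pi_y}=\mathbb E_x\big[\omega(p_x)\,m_{x,y}\big].$$

For a node $s$, let $d(s)$ be its probability of being visited. Let $Q(s)$ be the mean of $F_y$ when $y$ is generated starting from $s$, and write $sa$ for a child of $s$.

Given $x$ and a sampled leaf $y$, its expected advantage is $\omega(p_x)m_{x,y}$ plus a term independent of $y$. The score has mean zero, so $\mathbb E_tg_t=\nabla_\theta J$, with coordinates

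$$\frac{\partial J}{\partial\theta_{s,a}}=d(s)\,\pi(a\mid s)\,\big(Q(sa)-Q(s)\big).\tag{10}$$

The score coordinate $(s,a)$ is zero unless $s$ is visited. When $s$ is visited, it is the indicator of choosing $a$ minus $\pi(a\mid s)$. Also $|F_y|\le2B$. So Lemma 7 applies at each internal node, with $d_t=d_t(s)$ and $A_{t,a}=Q_t(sa)-Q_t(s)$.

**Step 1: $F(\pi_t)$ converges.** As a function of $\theta$, $J$ is bounded and has bounded first and second derivatives. Put $v_t=\|\nabla_\theta J(\theta_t)\|^2$. Then

$$J(\pi_{t+1})-J(\pi_t)=\eta_tv_t+\zeta_t,$$

where $\sum\zeta_t$ converges almost surely. Thus $\sum\eta_tv_t<\infty$.

Moreover, $|v_{t+1}-v_t|\le C'\eta_t$ for a constant $C'$. If $v_t\ge2\varepsilon$, then $v$ remains at least $\varepsilon$ over a block of steps with total step size at least $\varepsilon/C'$. Such a block contributes at least $\varepsilon^2/C'$ to the convergent series. Hence $v_t\to0$.

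At any limit point of the next-token probabilities, (10) therefore vanishes. So $Q$ is constant along every path of positive probability, and $F_y$ is constant on the support of the limiting leaf distribution. By concavity, that distribution maximizes $J$ over the face spanned by its support.

By strict concavity, all maximizers on a given face have the same vector $p$. There are finitely many faces, so $p(\pi_t)$ has finitely many limit points. Its increments tend to zero, so it converges. Consequently $F(\pi_t)$ converges to a possibly random vector $F^\infty$.

**Step 2: every node is trained forever.** Let $\gamma_t(s)=\eta_td_t(s)$. At the root, $\sum_t\gamma_t=\infty$. Since $\gamma_t(sa)=\gamma_t(s)\pi_t(a\mid s)$, Lemma 7(b) passes this property from each node to its children.

**Step 3: backward induction.** We show that $Q_t(s)$ converges to the maximum of $F_y^\infty$ over the leaves below $s$. This holds at leaves by Step 1. Suppose it holds for the $k$ children of $s$, with limits $Q_a$, and put $W_t=\sum_a\pi_t(a\mid s)Q_a$.

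Expand the softmax at $s$ as in Step 4 of Appendix C.2. The vector of error terms has a convergent series, so we may take its inner product with $(Q_a)_a$ pathwise. This gives

$$W_{t+1}=W_t+\gamma_t(s)\Big(\sum_a\pi_t(a\mid s)^2(Q_a-W_t)^2+o(1)\Big)+\zeta_t',$$

where $\sum\zeta_t'$ converges.

Let $I$ be a closed interval of positive length at distance $\varepsilon>0$ from every $Q_a$. When $W_t\in I$, the displayed sum is at least $\varepsilon^2/k$, so the drift is nonnegative for large $t$. The increments of $W_t$ and the tails of $\sum\zeta_t'$ tend to zero. Therefore $W_t$ crosses $I$ downward only finitely often.

If $\liminf W_t<\limsup W_t$, some such interval would lie strictly between them and be crossed downward infinitely often. So $W_t$ converges, and $Q_t(s)$ has the same limit. This limit is at most $\max_aQ_a$. By Lemma 7(c), it is at least each $Q_a$. The induction is complete.

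At the root, concavity now gives

$$\max J-J(\pi_t)\le\max_yF_y(\pi_t)-\langle\pi_t,F(\pi_t)\rangle\longrightarrow0.$$

Strict concavity in $p$ identifies the limit of $p(\pi_t)$. ∎

### C.5 Proof of Proposition 3

Let $\mu_\pm$ be the shifts of $\mu$ by $\pm d$. Shift invariance gives $\alpha(\mu\mid\mu_+)=\alpha(\mu_-\mid\mu)$. By Theorem 1,

$$0<\Gamma(\mu,\mu_+)=\alpha(\mu_+\mid\mu)+\alpha(\mu_-\mid\mu)=2\alpha(\tilde\mu\mid\mu).\qquad∎$$

### C.6 Proof of Theorem 4

**Part (a).** The case $\beta=0$ is in Appendix B. For $\beta\ne0$, put $w=e^{\beta r}$ and

$$U(s)=\mathbb E_\mu e^{-sw},\qquad V(s)=\mathbb E_\nu e^{-sw},\qquad D=U-V.$$

Using $w_1/\sum_jw_j=\int_0^\infty w_1\prod_je^{-sw_j}\,ds$ and independence, we get

$$\alpha(\nu\mid\mu)=\frac N\beta\int_0^\infty D'\,U^{N-1}\,ds.$$

Write $U^{N-1}-V^{N-1}=Dh$, where $h=\sum_{j=0}^{N-2}U^jV^{N-2-j}$. Since $D(0)=D(\infty)=0$, integration by parts gives

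$$\Gamma(\mu,\nu)=\frac N\beta\int_0^\infty DD'h\,ds=\frac N{2\beta}\int_0^\infty D^2\,(-h')\,ds.$$

For $N=2$, $h$ is constant and $\Gamma\equiv0$. For $N\ge3$ we have $h'<0$, because $U,V>0$ and $U',V'<0$. If $\mu\ne\nu$, uniqueness of Laplace transforms gives $D\not\equiv0$. So $\Gamma(\mu,\nu)$ has the strict sign of $\beta$, and Theorem 1 proves (a).

**Part (b).** Write $f_b(r)=f(r-b)$ and $f_b'(r)=f'(r-b)$, and let $\langle\mu,g\rangle=\int g\,d\mu$. Let $b(\mu)\in[0,1]$ be the unique root of $\langle\mu,f_b\rangle=0$.

If all rewards but one are drawn from $\mu$, the group baseline tends almost surely to $b(\mu)$ as $N\to\infty$. This follows from the law of large numbers and the strict monotonicity of $f$. By bounded convergence, the invasion gain at group size $N$ tends to

$$\Gamma_\infty(\mu,\nu)=\langle\nu,f_{b(\mu)}\rangle+\langle\mu,f_{b(\nu)}\rangle.$$

Assume that $\Gamma_\infty\ge0$ for all finitely supported laws. We show that $f$ is then linear or exponential with $\beta>0$.

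Fix $b\in(0,1)$ and a finitely supported signed measure $\sigma$ of total mass zero. Choose a finitely supported law $\mu$ whose support contains that of $\sigma$ and for which $b(\mu)=b$. This is possible by mixing in an atom at $0$ or $1$, since $f(-b)<0<f(1-b)$.

For small $\varepsilon$, $\nu_\varepsilon=\mu+\varepsilon\sigma$ is a law. The implicit function theorem gives

$$b_\varepsilon:=b(\nu_\varepsilon)=b+\varepsilon\frac{\langle\sigma,f_b\rangle}{\langle\mu,f_b'\rangle}+o(\varepsilon).$$

Using $\langle\mu,f_b\rangle=\langle\nu_\varepsilon,f_{b_\varepsilon}\rangle=0$, we obtain

$$\Gamma_\infty(\mu,\nu_\varepsilon)=\varepsilon\langle\sigma,f_b-f_{b_\varepsilon}\rangle=\varepsilon^2\frac{\langle\sigma,f_b\rangle\langle\sigma,f_b'\rangle}{\langle\mu,f_b'\rangle}+o(\varepsilon^2).$$

Hence $\langle\sigma,f_b\rangle\langle\sigma,f_b'\rangle\ge0$ for every such $\sigma$.

If two linear forms have a nonnegative product and the first is nonzero, the second is a nonnegative multiple of the first. Indeed, the second must vanish on the kernel of the first, since otherwise moving along that kernel makes the product negative. So there is $\beta_b\ge0$ such that $f_b'-\beta_bf_b$ is constant on $[0,1]$. Evaluating at $r=b$ shows that the constant is $c=f'(0)>0$. Thus

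$$f'=\beta_bf+c\qquad\text{on }[-b,1-b].$$

Any two of these intervals share a neighborhood of zero, where $f$ is not constant. So $\beta_b=\beta$ does not depend on $b$. The intervals cover $(-1,1)$, and therefore $f(z)=c(e^{\beta z}-1)/\beta$ with $\beta>0$, or $f(z)=cz$.

For every other $f$, some finitely supported pair has $\Gamma_\infty<0$, and hence $\Gamma<0$ for all large $N$. Linear $f$ has $\Gamma\equiv0$. Theorem 1 and part (a) complete the proof. ∎

### C.7 Proofs of the Corollaries

**Corollary 5.** The success probability on prompt $x$ is $p+(1-p)\pi_x$, whose average over $x$ does not depend on $\pi$. Appendix B and Theorem 1(2) give the traps. At a vertex, one prompt is always solved, and each other prompt has pass@k at most $kp$.

At the uniform policy, all $A_a$ are equal by symmetry, so they vanish by (6). The reward laws determine the policy, so Theorems 1 and 4(a) give convergence of RS-GRPO to the uniform policy. There each success probability is at least $1/K$. ∎

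**Corollary 6.** Draw the first rollout from $q$ and the other $N-1$ from $\pi^*$. Let $\Sigma=e^{\beta r_1}/\sum_je^{\beta r_j}$ be the share of the first rollout. The equilibrium condition says that $\mathbb E\Sigma\le1/N$.

(a) On the stated event, $\Sigma\ge1/(1+(N-1)e^{-\beta\Delta})$. Markov's inequality gives the bound.

(b) Take $q=e_a$. Condition on a prompt in the given set, and on the number $n\sim\mathrm{Bin}(N-1,\pi_a^*)$ of other rollouts that use $a$. Each remaining rollout has weight at most $e^{-\beta\Delta}$ times the average weight of the $n+1$ rollouts of $a$. By exchangeability, the conditional mean of $\Sigma$ is at least $1/(1+n+(N-1)e^{-\beta\Delta})$. Jensen's inequality yields

$$\frac1N\ge\frac\lambda{1+(N-1)(\pi_a^*+e^{-\beta\Delta})}.$$

Rearranging gives $\pi_a^*\ge\frac{N\lambda-1}{N-1}-e^{-\beta\Delta}\ge\lambda-\frac1{N-1}-e^{-\beta\Delta}$. ∎
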